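# Optimal rates for recovering the Laplace–Beltrami spectrum from a point cloud

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laplacian-based learning methods presuppose that the eigenvalues and eigenfunctions of an unknown manifold can be recovered from points sampled on it. Graph Laplacians do this in the limit, but the accuracy that the data permit has not been known. We determine it, up to logarithmic factors, for uniform samples from manifolds of every smoothness $s\ge2$, every dimension $k\ge3$ and every codimension at least two.

The minimax rate for an eigenvalue is
$$n^{-\frac sk-\frac12}+n^{-\frac{2s-2}{k}-\frac{2s-2}{k+4s-4}},$$
with a phase transition near $s=k/4$. For an eigenfunction the first term is replaced by $n^{-(s+1)/k}$. Both are recovered polynomially faster than the manifold itself.

*Keywords:* Laplace–Beltrami operator; Minimax rates; Manifold methods

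## 1. Introduction

Spectral methods for data representation, clustering and semi-supervised learning treat a point cloud as a substitute for the manifold it was drawn from. Belkin and Niyogi [5] posed the underlying problem: reconstruct the Laplace–Beltrami operator of an unknown submanifold of $\mathbb R^N$ from a uniform sample. They showed that the graph Laplacian is a consistent solution.

Most later work asks how fast that particular solution converges. This does not tell us how much the sample knows about the spectrum. One might guess that the best procedure is to reconstruct the manifold optimally and then compute its spectrum.

In this paper we show that the guess is wrong at every level of smoothness, and we find the optimal rates. The additional information lies in the residuals of the reconstruction. Part of it is extracted by a graph whose bandwidth is so far below the connectivity scale that most vertices are isolated.

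### 1.1. Prior work

Spectral convergence of graph Laplacians was proved in [4], and rates were obtained in [9,11,14], among others. García Trillos, Li and Venkatraman [15] obtain $n^{-2/(k+4)}$, up to logarithms, and show that this is optimal for eigenpairs in $H^1$ when the operator is weighted by an unknown $C^2$ density. Chaubet and Divol [10] find separate minimax rates for eigenvalues and eigenfunctions of weighted operators on a *known* manifold. In both papers the lower bounds come from the unknown density. In the setting of [5] the density is uniform and the difficulty lies entirely in the geometry.

A $C^s$ manifold can be estimated in Hausdorff distance at the rate $n^{-s/k}$, up to logarithms, and no faster [2,18]. The same rate has been obtained for its volume measure [12] and its geodesic distances [1]. Laplacians built from local reconstructions appear in [6]. Substituting an optimal reconstruction for the manifold gives the rate $n^{-s/k}$ for the spectrum as well (see Section 3.1), and this is the benchmark that we improve.

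We use several existing ideas. Correcting a pilot estimate by a Monte Carlo average goes back to Bakhvalov [3]. Higher-order corrections come from [7,8,21]. They were applied to spectra in [10], which also relates eigenfunction error to a negative Sobolev norm. Very close pairs of design points govern variance estimation in regression [22]. Our lower bounds use the twists of Nash [20] and the antichain argument of Erdős [13].

## 2. Basic objects

Fix $k\ge3$, $N\ge k+2$, a real number $s\ge2$ and an index $j\ge1$. Throughout, $\sigma=s-1$. For integer $s$, the $C^s$ norm means the $C^{s-1,1}$ norm.

For a closed connected manifold $\mathcal M$, let $0=\lambda_0<\lambda_1\le\dots$ be the eigenvalues of $\Delta_{\mathcal M}=-\operatorname{div}\nabla$. Let $\varphi_j$ be an eigenfunction for $\lambda_j$ of unit $L^2$ norm.

**The model.** Let $\mathfrak M(L)$ be the class of smooth closed connected $k$-dimensional submanifolds of the ball $B(0,L)\subset\mathbb R^N$ such that

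1. for each $p\in\mathcal M$, the set $\mathcal M\cap B(p,1/L)$ lies in the graph of a map $T_p\mathcal M\to(T_p\mathcal M)^\perp$ of $C^s$ norm at most $L$;
2. $\lambda_j$ is at distance at least $1/L$ from $\lambda_{j-1}$ and $\lambda_{j+1}$.

For $s=2$ the first condition amounts to a lower bound on the reach.

**The risks.** We observe $n$ independent uniform points of $\mathcal M$, and put
$$R_n^{\rm val}=\inf_{\tilde\lambda}\sup_{\mathfrak M(L)}\mathbb E|\tilde\lambda-\lambda_j|,\qquad R_n^{\rm fun}=\inf_{\tilde\varphi}\sup_{\mathfrak M(L)}\mathbb E\min_\pm\|\tilde\varphi\pm\varphi_j\|_{L^2(\mathcal M)}.$$
The infima run over all estimators, with $\tilde\varphi$ a function on $\mathbb R^N$. Constants, including those implicit in $\lesssim$, may depend on $k,N,s,j,L$. We always take $n$ large.

**Variation of the metric.** Let $(\lambda,\varphi)$ be a simple normalized eigenpair of a metric $g$. Put
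$$\Sigma(\varphi,\psi)=-\tfrac12(d\varphi\otimes d\psi+d\psi\otimes d\varphi)+\tfrac12\big(\langle d\varphi,d\psi\rangle-\lambda\varphi\psi\big)g,\qquad \Sigma=\Sigma(\varphi,\varphi).$$
When $g$ moves in the direction $E$, the derivative of $\int(\langle d\varphi,d\psi\rangle-\lambda\varphi\psi)\,d\mathrm{vol}$ is $\int\langle\Sigma(\varphi,\psi),E\rangle$. Hence the derivative of $\lambda$ is $\int\langle\Sigma,E\rangle$. For fixed smooth $g$ and small $E$, perturbation theory [17] and Schauder estimates [16] give
$$\lambda_{g+E}=\lambda+\int\langle\Sigma,E\rangle+O(\|E\|_\infty^2),\quad \|\varphi_{g+E}-\varphi\|_{H^1}\lesssim\|E\|_\infty,\quad \|\varphi_{g+E}-\varphi\|_{C^1}\lesssim\|E\|_{C^{1/2}}.\tag{1}$$

## 3. Main result

Put
$$b_n=n^{-\frac{2\sigma}{k}-\frac{2\sigma}{k+4\sigma}}.$$

**Theorem 3.1.** *For every sufficiently large $L$ there is $C$ such that*
$$n^{-\frac sk-\frac12}+b_n\ \lesssim\ R_n^{\rm val}\ \lesssim\ (\log n)^C\big(n^{-\frac sk-\frac12}+b_n\big).$$

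The term $b_n$ dominates exactly when $2(s-2)(k+4s-4)<k^2$. The critical smoothness is $5/2$ for $k=3$, and $k/4+5/3+o(1)$ for large $k$. The parametric exponent $1/2$ is reached exactly when $s\ge1+\frac{\sqrt5-1}{8}k$, whereas reconstruction needs $s\ge k/2$.

For three-dimensional manifolds of positive reach, the optimal rate is $n^{-20/21}$. Reconstruction gives $n^{-2/3}$, and the graph Laplacian bound of [15] is $n^{-2/7}$.

Learning algorithms mostly use eigenfunctions, for which the answer is different.

**Theorem 3.2.** *For every sufficiently large $L$ there is $C$ such that*
$$n^{-\frac{s+1}k}+b_n\ \lesssim\ R_n^{\rm fun}\ \lesssim\ (\log n)^C\big(n^{-\frac{s+1}k}+b_n\big).$$

For $k\ge4$ this rate is simply $n^{-(s+1)/k}$.

The upper bounds are proved in Sections 4 and 5. They hold for all $L$, and also for hypersurfaces. The lower bounds are proved in Section 6. We do not determine the logarithmic factors or treat $k\le2$. The estimators use the parameters of the class, and we make no claim about their running time.

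### 3.1. Residuals and the metric tensor

We first explain where the exponents come from. Let $h\approx n^{-1/k}$ be the spacing of the sample. An optimal reconstruction is an embedding $\hat F$ such that $\mathcal M$ is parametrized by $F=\hat F+u$, where $u$ is normal to $\hat F$, $|u|\lesssim h^s$ and $|\partial u|\lesssim h^\sigma$. Differentiating $u\cdot\partial_a\hat F=0$ shows that the two induced metrics satisfy
$$g_{ab}=\hat g_{ab}-2\,u\cdot\partial_a\partial_b\hat F+\partial_au\cdot\partial_bu.\tag{2}$$
No term is linear in $\partial u$, just as the lowest-order error is absent when chords are compared with geodesics in [5, Lemma 4.3]. The spectrum of $\hat g$ is therefore accurate to $O(h^s)$.

Fresh sample points reveal values of $u$. Averages of the term linear in $u$ can thus be estimated to within $h^sn^{-1/2}$.

The quadratic term is a Dirichlet energy of the residual. We estimate it on the graph joining points at distance less than $\delta\ll h$, which has about $n^2\delta^k$ edges. The bias is $\delta^{2\sigma}$ and the standard deviation is $h^{2\sigma}(n^2\delta^k)^{-1/2}$. These balance at $b_n$.

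Two difficulties remain.

1. The eigenvalue is a nonlinear and nonlocal function of $u$, and the sampling density also depends on $u$. In high dimension these effects exceed $b_n$.
2. A lower bound must hide a change of metric from a sample that is *exactly* uniform, although changing the metric normally changes the distribution of the points.

## 4. Proof of the upper bound for eigenvalues

### 4.1. Basic geometry

In Sections 4 and 5 let $h=C_0(\log n/n)^{1/k}$, with $C_0$ large. In particular $1/n\le h^k$. Split the sample into four blocks of size $m=\lfloor n/4\rfloor$.

By a covering argument, the first block is $h$-dense in $\mathcal M$ except with probability $O(n^{-s})$. We truncate our estimators at uniform bounds for $\lambda_j$ and $|\varphi_j|$, so the exceptional event is negligible. From now on we condition on an $h$-dense first block.

The class is precompact in $C^1$, and its limits can be mollified while keeping the reach bounded below. It can therefore be covered by finitely many Hausdorff balls, each with a smooth reference manifold $\mathcal M_0$, with the following property. Every member of the class in the doubled ball is a normal graph $\{x+w(x):x\in\mathcal M_0\}$, where $\|w\|_{C^s}\lesssim1$ and $|w|\le\operatorname{reach}(\mathcal M_0)/4$. The first block locates $\mathcal M$ in a doubled ball, so we may treat $\mathcal M_0$ as known.

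Combine a finite atlas into one map $\iota:U\to\mathcal M_0$, where $U\subset\mathbb R^k$ is a union of balls with disjoint closures. Choose $\chi,\zeta\in C_c^\infty(U)$ with values in $[0,1]$, such that $\sum_{\iota(y)=x}\chi(y)=1$ for all $x$ and $\zeta=1$ on $\operatorname{supp}\chi$. A sum over sample points always includes all their preimages in $U$.

We measure smoothness at scale $h$ by
$$\|f\|_t=\|f(h\,\cdot)\|_{C_*^t},\qquad t>0,$$
where $C_*^t$ is the Hölder–Zygmund space [23]. On $\mathcal M_0$ the norm is taken in charts. These norms satisfy $\|ff'\|_t\lesssim\|f\|_t\|f'\|_t$ uniformly in $h$.

### 4.2. Main proof

The argument has three steps. Fix a small $\varepsilon>0$. In expressions $h^{-C\varepsilon}$ the constant $C$ is absolute.

**Step 1. Reduction to a normal graph.** Lemma 4.1 constructs $\hat F:\mathcal M_0\to\mathbb R^N$ from the first block. Each remaining sample point is $F(Y_i)$, where $F=\hat F+u$. Projecting it to the image of $\hat F$ reveals $Y_i$ and $u(Y_i)$. In coordinates, $Y_i$ has density $p=\sqrt{\det g}/\operatorname{vol}(\mathcal M)$.

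**Step 2. Change of unknowns.** Since $p$ is unknown, the quantities that can be estimated directly are the matrix fields
$$A_{ab}=\zeta p\;u\cdot\partial_a\partial_b\hat F,\qquad B_{ab}=\zeta p^2\,\partial_au\cdot\partial_bu.$$
They satisfy $\|A\|_\sigma\lesssim h^s$ and $\|B\|_\sigma\lesssim h^{2\sigma}$.

Lemma 4.2 shows that $\lambda_j(\mathcal M)$ is a known analytic function of $(A,B)$. Expand it to third order. The terms of type $BB$, the cubic terms containing $B$, and the remainder are all $O(h^{4\sigma-C\varepsilon})$. Thus
$$\lambda_j(\mathcal M)=\sum_{a+2b\le3}T_{ab}(\underbrace{A,\dots,A}_a,\underbrace{B,\dots,B}_b)+O(h^{4\sigma-C\varepsilon}),\tag{3}$$
with known multilinear forms $T_{ab}$. By the same lemma and Cauchy's estimates, whichever argument we single out as $Z_1$,
$$T_{ab}(Z_1,\dots,Z_r)=\int Z_1\cdot S(Z_2,\dots,Z_r),\qquad\|S(Z_2,\dots,Z_r)\|_t\lesssim\prod_{i\ge2}\big(h^{-2\varepsilon}\|Z_i\|_t\big)\tag{4}$$
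for $t\in\{\varepsilon,\sigma\}$. Here $S$ is supported in $\operatorname{supp}\chi$.

**Step 3. Analysis in $\mathbb R^k$.** Section 4.5 defines estimators $\hat A,\hat B$ with bandwidth $\delta=\rho h$, for any $\rho\le1$. Proposition 4.4 shows that substituting independent copies of them in $T_{ab}$ gives root mean square error
$$\lesssim h^{a+\sigma d-C\varepsilon}\big(\rho^{2\sigma}+h^{k/2}\rho^{-k(d-1)/2}\big),\qquad d=a+2b,\tag{5}$$
provided $h\le\rho\le1$. The factor $h^{-C\varepsilon}$ is absent when $a+b=1$.

**Proof of the upper bound in Theorem 3.1.** Let $\rho_0=h^{k/(k+4\sigma)}$. Then $h^{k/2}\rho_0^{-k/2}=\rho_0^{2\sigma}$, and $(h\rho_0)^{2\sigma}$ equals $b_n$ up to a logarithmic factor. Since $h/\rho_0$ is a positive power of $h$, the remainder in (3) is $O((h\rho_0)^{2\sigma})$ for small $\varepsilon$.

The constant $T_{00}$ is known. The term $T_{10}(A)=\int S\cdot A$ has the unbiased estimator
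$$\frac1m\sum_i\big(\zeta\,S\cdot(u\cdot\partial^2\hat F)\big)(Y_i),$$
whose standard deviation is $O(h^sn^{-1/2})$.

For the terms with $d=2,3$ take $\rho=\rho_0^{1/(d-1)}$. Then (5) is at most a constant times
$$h^{a-C\varepsilon}h^{\sigma d}\rho_0^{2\sigma/(d-1)}\le h^{a-C\varepsilon}(h\rho_0)^{2\sigma},$$
where for $d=3$ we used $h\le\rho_0$. Either $a\ge1$, which absorbs $h^{-C\varepsilon}$, or $(a,b)=(0,1)$ and that factor is absent. Summing the estimates of the terms in (3) proves the bound. □

### 4.3. Reduction to a normal graph

Fix an integer $J>2s+3$.

**Lemma 4.1.** *From the first block one can construct a smooth embedding $\hat F$ of $\mathcal M_0$, with reach bounded below and $|\partial^i\hat F|\lesssim1+h^{s-i}$ for $i\le J$, such that $\mathcal M$ is parametrized by $F=\hat F+u$, where $u$ is normal to $\hat F$ and $\|u\|_s\lesssim h^s$.*

In particular $\|\partial u\|_\sigma\lesssim h^\sigma$, and $\hat g$, $\partial^2\hat F$ and $p$ have bounded $\|\cdot\|_\sigma$ norms.

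**Proof.** The first block reveals $w$ on an $O(h)$-dense subset of $\mathcal M_0$. Choose a smooth normal section $\hat w$ such that
$$\|\hat w\|_{C^s}\le C,\qquad\|\hat w\|_{C^J}\le Ch^{s-J},\qquad|\hat w-w|<Ch^s\ \text{ on that subset}.$$
A mollification of $w$ at scale $h$ qualifies. For measurability, take the first admissible member of a countable uniformly dense family of sections satisfying the first two conditions. Put $\hat F(x)=x+\hat w(x)$. The derivative bounds follow by interpolation, and the reach is bounded below because $\hat w$ is bounded in $C^2$.

On an $O(h)$-dense set $X$, local polynomial reproduction [25, Chapter 3] gives
$$\|f\|_\infty\lesssim\max_X|f|+h^s\|f\|_{C^s}.$$
Hence $\|w-\hat w\|_\infty\lesssim h^s$. By interpolation, $(w-\hat w)(h\,\cdot)$ has $C^s$ norm $O(h^s)$.

Now magnify the charts and $\mathbb R^N$ by $1/h$. On unit balls, the nearest point projection $\pi$ to the image of $\hat F$ has bounded derivatives up to order $J-1$. The manifold $\mathcal M$ is parametrized by $\hat F+e$, with $\|e\|_{C^s}\lesssim h^\sigma$.

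It follows that $\pi\circ(\hat F+e)=\hat F\circ\Theta$, where $\Theta-\mathrm{id}=O(h^\sigma)$ in $C^s$. In particular $\Theta$ is a diffeomorphism. Since $(\mathrm{id}-\pi)\circ\hat F=0$, the normal field
$$u=(\mathrm{id}-\pi)\circ(\hat F+e)\circ\Theta^{-1}$$
is also $O(h^\sigma)$ in $C^s$. Undoing the magnification gives the claim. □

### 4.4. Change of unknowns

By (2) and the min–max principle, the first $j+2$ eigenvalues of $g$ and $\hat g$ differ by $O(h^s)$. So the $j$th eigenpair $(\hat\lambda,\hat\varphi)$ of $\hat g$ is simple, with gap bounded below.

**Lemma 4.2.** *Let $t\in\{\varepsilon,\sigma\}$. On the ball $\|W\|_t\le ch^{2\varepsilon}$ of pairs of complex symmetric matrix fields, there are analytic maps $\lambda(W)$, $\varphi(W)$, $S(W)$, determined by $\hat F$, such that*
$$|\lambda(W)|+\|\varphi(W)\|_t+\|S(W)\|_t\lesssim1,\qquad D\lambda(W)Z=\int S(W)\cdot Z,$$
*and $S(W)$ is supported in $\operatorname{supp}\chi$. At $W=(A,B)$ we have $\lambda(W)=\lambda_j(\mathcal M)$ and $\varphi(W)=\pm\varphi_j\circ F$.*

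**Proof.** *The metric.* For $W=(W_1,W_2)$ consider the following equations for a function $q$ and a number $v$:
$$\gamma=\zeta\hat g+(1-\zeta)I-2qW_1+q^2W_2,\qquad q\sqrt{\det\gamma}=v,\qquad v=\int\chi\sqrt{\det\gamma}.\tag{6}$$
At $W=0$ the matrix $\gamma$ does not depend on $q$. So there is an explicit solution $(\hat q,\hat v)$, and the linearization in $(q,v)$ is triangular with bounded inverse. The implicit function theorem gives an analytic solution on a $\|\cdot\|_t$-ball of fixed radius.

Let $g(W)$ be the push-forward of $\chi\gamma$ to $\mathcal M_0$. If $W=(A,B)$, then (2) shows that $q=1/p$ and $v=\operatorname{vol}(\mathcal M)$ solve (6) on $\operatorname{supp}\chi$. Elsewhere $q$ is determined pointwise by $v$. By uniqueness, $g(A,B)=g$.

*The linear problem.* Suppose that, in the metric $\hat g$,
$$(\Delta-\hat\lambda)f-\nu\hat\varphi=\operatorname{div}f_1+f_2,\qquad\langle f,\hat\varphi\rangle=z.$$
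We claim that
$$\|f\|_t+\|\nabla f\|_t+|\nu|\lesssim h^{-\varepsilon}\big(\|f_1\|_t+\|f_2\|_t+|z|\big).\tag{7}$$
The spectral gap gives a unique solution $(f,\nu)$, with a bound in $H^1\times\mathbb C$. The metric $\hat g$ is uniformly Lipschitz and $\|f_1\|_{C^\varepsilon}\lesssim h^{-\varepsilon}\|f_1\|_t$. Schauder estimates therefore bound $\|f\|_{C^{1,\varepsilon}}$ by the right side of (7).

Next, the function $y\mapsto(f(y_0+hy)-f(y_0))/h$ solves a uniformly elliptic equation on the unit ball, with coefficients bounded in $C^{J-1}$. Interior regularity gives (7). In this step we use $\|\hat\varphi\|_t+\|\nabla\hat\varphi\|_t\lesssim1$, which follows from the same two estimates applied to $\hat\varphi$.

*The eigenpair.* The weak eigenvalue equation for $g(W)$, together with $\int\varphi^2\,d\mathrm{vol}_{g(W)}=1$, is analytic in the norms appearing in (7). Its second derivatives are bounded, by the product inequality. Its linearization in $(\varphi,\lambda)$ has an inverse of norm $O(h^{-\varepsilon})$.

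The contraction principle thus gives an analytic solution for $\|W\|_t\le ch^{2\varepsilon}$, within $O(h^\varepsilon)$ of $(\hat\varphi,\hat\lambda)$. The solutions for the two values of $t$ agree by uniqueness. At $W=(A,B)$, the gap identifies the solution as the $j$th eigenpair.

*The derivative.* We have $D\lambda(W)Z=\int\langle\Sigma,Dg(W)Z\rangle$, with $\|\Sigma\|_t\lesssim1$. Differentiating (6) expresses the variation of $\gamma$ as a pointwise linear function of $Z$ and of the variation of $v$. The latter is an integral of $Z$ over $\operatorname{supp}\chi$. All the coefficients are analytic in $W$ and bounded in $\|\cdot\|_t$. Collecting them defines $S(W)$. □

### 4.5. Analysis in $\mathbb R^k$

Let $K$ be a smooth even function supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,J$. Put $K_\delta=\delta^{-k}K(\cdot/\delta)$, where $\delta=\rho h$ and $\rho\le1$. From one block define
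$$\hat A(y)=\frac1m\sum_iK_\delta(y-Y_i)\,(\zeta\,u\cdot\partial^2\hat F)(Y_i),$$
$$\hat B(y)=\frac1{2m(m-1)}\sum_{i\ne i'}K_\delta(y-Y_i)\,\zeta(Y_i)\,|u(Y_{i'})-u(Y_i)|^2\,\partial^2K_\delta(Y_{i'}-Y_i).$$
The second expression is a localized graph Dirichlet energy with signed weights.

Let $(\eta_Q)$ be a smooth partition of unity at scale $h$ near $U$, with $O(h^{-k})$ members. Put
$$[S]=h^k\sum_Q\|\eta_QS\|_\sigma.$$
Then $[S]\lesssim\|S\|_\sigma$. If the Fourier transform of $S$ is supported in $|\xi|\le1/h$, then Cauchy–Schwarz and the Sobolev embedding at scale $h$ give $[S]\lesssim\|S\|_{L^2}$.

**Lemma 4.3.** *Let $(Z,\mu,\nu)$ be $(A,h^s,1)$ or $(B,h^{2\sigma},2)$. Then*

(i) $\|\mathbb E\hat Z\|_\sigma\lesssim\mu$ *and* $\big|\int S\cdot(\mathbb E\hat Z-Z)\big|\lesssim\mu\rho^{2\sigma}[S]$;

(ii) $\operatorname{Var}\int S\cdot\hat Z\lesssim\mu^2h^k\rho^{-k(\nu-1)}\|K_\delta*S\|^2_{L^2(U)}$.

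**Proof.** We have $\mathbb E\hat A=K_\delta*A$. For $\hat B$, write differences of $u$ as integrals of its derivative. With $x=y-\delta z'$,
$$\mathbb E\hat B_{ab}(y)=\sum_{c,d}\iint\kappa_{abcd}(z,z')\int_0^1\!\!\int_0^1(\zeta p)(x)\,p(x+\delta z)\,\partial_cu(x+t\delta z)\cdot\partial_du(x+t'\delta z)\,dt\,dt'\,dz\,dz',$$
where $\kappa_{abcd}=\frac12z_cz_d\,\partial_a\partial_bK(z)K(z')$.

Integration by parts shows that the moments of $\kappa$ of orders $1,\dots,J$ vanish. It also shows that setting $\delta=0$ in this formula gives $B_{ab}(y)$.

Both means are averages of products of translates, which gives the first part of (i). For the second part, cut off $u$ and $p$ outside a neighborhood of $\operatorname{supp}\zeta$. Rescale by $h$, apply Lemma 7.1 with $f_0=\eta_QS$, and sum over $Q$.

For (ii), put $S_\delta=K_\delta*S$. The integral $\int S\cdot\hat A$ is an average of independent terms of size $O(h^s|S_\delta(Y_i)|)$, which gives the claim for $A$.

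The integral $\int S\cdot\hat B$ is a U-statistic whose kernel is bounded by
$$Ch^{2\sigma}\delta^{-k}|S_\delta(y)|\,\mathbf 1_{|y-y'|\le\delta}.$$
This kernel has second moment $O(h^{4\sigma}\delta^{-k}\|S_\delta\|^2)$. Its two conditional expectations have second moments $O(h^{4\sigma}\|S_\delta\|^2)$. The variance is therefore
$$\lesssim h^{4\sigma}(n^{-1}+n^{-2}\delta^{-k})\|S_\delta\|^2\lesssim h^{4\sigma+k}\rho^{-k}\|S_\delta\|^2.\qquad\square$$

**Proposition 4.4.** *Let $h\le\rho\le1$. Replace the arguments of $T_{ab}$ in (3) by their estimators, computed from different blocks. The root mean square error satisfies (5).*

**Proof.** Let $(Z_i,\mu_i,\nu_i)$ describe the arguments, so that $\prod\mu_i=h^{a+\sigma d}$ and $\sum\nu_i=d$. Replace $Z_i$ by $\mathbb E\hat Z_i$ one argument at a time. By (4) with $t=\sigma$ and Lemma 4.3(i), the bias is $O(h^{-C\varepsilon}\rho^{2\sigma}\prod\mu_i)$.

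The fluctuation is a sum of terms in which each argument is either $\mathbb E\hat Z_i$ or $\hat Z_i-\mathbb E\hat Z_i$. At least one is of the second kind; call it the first argument. By independence and multilinearity, the second moment of such a term depends on the centered fields only through their covariances. We may thus replace them by independent Gaussian fields $G_i$ with the same covariances.

Apply Lemma 4.3(ii) to a point mass and its derivatives. With $v_i=\mu_i^2\rho^{-k\nu_i}$, this gives
$$\mathbb E|G_i(y)|^2\lesssim v_i,\qquad\mathbb E|G_i(y)-G_i(y')|^2\lesssim v_i\min(1,|y-y'|/\delta)^2.$$
The fields have bounded support, and $\delta\ge h^2$. Gaussian moment bounds and Kolmogorov's criterion yield
$$\mathbb E\|G_i\|_\varepsilon^2\lesssim\delta^{-4\varepsilon}v_i\le h^{-8\varepsilon}v_i.$$
The means also satisfy $\|\mathbb E\hat Z_i\|_\varepsilon^2\lesssim v_i$.

Use Lemma 4.3(ii) for the first argument, and (4) with $t=\varepsilon$ for the others. The second moment is
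$$\lesssim h^{-C\varepsilon}\delta^k\prod v_i=h^{k-C\varepsilon}\rho^{-k(d-1)}\prod\mu_i^2.$$
For a linear form, no factor $h^{-C\varepsilon}$ arises in either estimate. □

## 5. Eigenfunctions

We now prove the upper bound in Theorem 3.2. By Lemma 4.2, with $W=(A,B)$,
$$\pm\varphi_j\circ F=\hat\varphi+D\varphi(0)W+O(h^{2s-C\varepsilon})$$
uniformly. The remainder is $O(h^{s+1})$. We claim that
$$\|D\varphi(0)Z\|_{L^2}\lesssim\|Z\|_{H^{-1}(\mathbb R^k)}.\tag{8}$$

By (6), $E=Dg(0)Z$ is the push-forward of $\chi(-2\hat qZ_1+\hat q^2Z_2)$, whose coefficients are uniformly Lipschitz. Given $f\in L^2$, let $\psi\perp\hat\varphi$ solve $(\Delta-\hat\lambda)\psi=f-\langle f,\hat\varphi\rangle\hat\varphi$. Differentiating the eigenvalue equation and the normalization gives
$$\langle f,D\varphi(0)Z\rangle=-\int\langle\Sigma(\hat\varphi,\psi),E\rangle-\tfrac14\langle f,\hat\varphi\rangle\int\hat\varphi^2\operatorname{tr}E.$$
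Since $\hat g$ is uniformly Lipschitz, $\|\psi\|_{H^2}\lesssim\|f\|_{L^2}$, and $\hat\varphi$ is bounded in $W^{2,r}$ for every finite $r$. The Sobolev and Hölder inequalities give $\|\Sigma(\hat\varphi,\psi)\|_{H^1}\lesssim\|f\|_{L^2}$. This proves (8).

It remains to estimate $W$ in $H^{-1}$.

For $A$ use $\hat A$ with $\rho=1$. Its bias is $\|K_h*A-A\|_{H^{-1}}\lesssim h^{s+1}$. Apply Lemma 4.3(ii) with $S=e^{i\xi\cdot y}$. Since $k\ge3$, the variance in $H^{-1}$ is
$$\lesssim h^{2s+k}\int\frac{|\mathcal FK(h\xi)|^2}{1+|\xi|^2}\,d\xi\lesssim h^{2s+2},$$
where $\mathcal F$ is the Fourier transform.

For $B$ the bandwidth depends on the frequency. For dyadic $1\le R\le1/h$, consider the shell $R/2<|\xi|\le R$, or the unit ball if $R=1$. On it use the Fourier transform of $\hat B$ with
$$\rho=\rho_R=(Rh)^{k/(k+4\sigma)}.$$
By Lemma 4.3(i) and duality, the squared $L^2$ bias on the shell is $O((h\rho_R)^{4\sigma})$. By (ii), the variance is
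$$\lesssim R^kh^{4\sigma+k}\rho_R^{-k}=(h\rho_R)^{4\sigma}.$$
Estimate all higher frequencies by zero, at a squared $H^{-1}$ cost of $O(h^{4\sigma+2})$.

The quantity $R^{-2}(h\rho_R)^{4\sigma}$ is monotone in $R$, so it is largest at an endpoint. The total mean squared error is therefore
$$\lesssim\log n\,\big((h\rho_0)^{4\sigma}+h^{4\sigma+2}\big),$$
with $\rho_0=h^{k/(k+4\sigma)}$ as in Section 4.2. Note that $h^{4\sigma+2}\le h^{2s+2}$.

Call the resulting estimator $\tilde W$. Extend $\hat\varphi+D\varphi(0)\tilde W$ to a neighborhood of the image of $\hat F$ by nearest point projection, and by zero elsewhere. By (8), this function satisfies the upper bound in Theorem 3.2. □

## 6. Lower bounds

### 6.1. The base manifold

A generic metric on the sphere $S^k$ has simple spectrum [24]. It admits a $C^1$ isometric embedding in $\mathbb R^{k+1}$ [19,20]. Approximate this embedding in $C^1$ by a smooth one that is flat near a point. Eigenvalues are continuous under uniform convergence of metrics. We thus obtain a smooth manifold $\mathcal M_0$ that contains an open piece of $\mathbb R^k\times\{0\}$ and whose $j$th eigenpair $(\lambda,\varphi)$ is simple.

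By unique continuation, $\varphi$ is not constant on the flat piece. Choose coordinates in which $\nabla\varphi$ is a positive multiple of $e_1$ at some point of it. On a small closed cube $Q$ around that point,
$$\partial_1\varphi>0,\qquad\Sigma_{11}<0,\qquad\Sigma_{11}<\Sigma_{22}.\tag{9}$$

In this section $h$ is of exact order $n^{-1/k}$, and $Q$ is tiled by *cells* of side $h$. We perturb the base over $Q$ by graphs that are bounded in $C^s$ and tend to zero in $C^1$. For $L$ large, all these manifolds belong to $\mathfrak M(L)$. We write $g$ for the perturbed metric, and $\varphi_g$ for its eigenfunction close to $\varphi$.

We make two reductions.

First, we may ignore the sign in the eigenfunction loss. Choose the sign of $\tilde\varphi$ so that its inner product with $\varphi$ outside $Q$ is nonnegative. This is the correct sign whenever the loss is below a fixed constant. Hence $\|\tilde\varphi-\varphi_g\|$ is at most a constant times the loss.

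Second, we may observe a Poisson process whose intensity is $n'$ times surface measure, where $n'=Cn$. It has at least $n$ points with probability $1-O(e^{-cn})$, and $n$ of them chosen at random form a uniform sample.

### 6.2. Empty cells

Here we prove the lower bounds $n^{-s/k-1/2}$ and $n^{-(s+1)/k}$.

For this subsection only, bend $\mathcal M_0$ slightly, so that $Q$ lies isometrically on a cylinder of large fixed radius $R$, curved in the direction $e_1$. The inequalities (9) persist.

Let $\beta\ge0$ be a nonzero smooth bump supported near the center of the unit cube. Index cells by their centers $c$, and consider the outward normal graph of
$$w=\kappa h^s\sum_c\omega_c\,\beta\Big(\frac{x-c}h\Big).$$
The $\omega_c\in\{0,1\}$ are independent fair bits, and $\kappa>0$ is a small constant. The metric changes by
$$E=(2w/R+w^2/R^2)\,dx_1^2+dw\otimes dw=(2w/R)\,dx_1^2+O(\kappa^2h^s).$$
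By (1), $\|\varphi_g-\varphi\|_{C^1}\lesssim h^{s-1/2}$, uniformly for all $\omega_c\in[0,1]$.

With probability tending to one, a fixed fraction of the cells contain no observation. Condition on the data and on the bits of the other cells. The bits of the empty cells are then independent and identically distributed, with parameter $1/2+o(1)$.

*Eigenvalues.* By (9) and the first variation formula, $-\partial\lambda_g/\partial\omega_c\gtrsim h^{s+k}$ for all $\omega$. By Lemma 7.3, every interval of length a small multiple of $h^{s+k}\sqrt n$ has conditional probability at most $1/2$ of containing $\lambda_g$. Hence $R_n^{\rm val}\gtrsim h^sn^{-1/2}$.

*Eigenfunctions.* Let $\Psi$ be smooth, supported inside the unit cube, and equal to $y_1$ near $\operatorname{supp}\beta$. Put $\psi_c=h\Psi((x-c)/h)$ and $f_c=\Delta\psi_c$, using the flat metric. Then $|f_c|\lesssim1/h$, and $f_c$ is supported where the manifold does not depend on $\omega$. The eigenvalue equation gives
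$$\int\varphi_gf_c\,dx=\int\big(I-\sqrt{\det g}\,g^{-1}\big)\nabla\varphi_g\cdot\nabla\psi_c\,dx+\lambda_g\int\varphi_g\psi_c\sqrt{\det g}\,dx.$$
The last term differs from its value at $\omega=0$ by $O(h^{k+s+1/2})$. The first integrand vanishes if $\omega_c=0$, and its leading part is $(w/R)\,\partial_1\varphi$. Therefore
$$\int(\varphi_g-\varphi)f_c=h^{k+s}\big(\gamma_c\omega_c+o(1)\big)$$
uniformly, with nonrandom $\gamma_c\gtrsim1$.

An estimator $\tilde\varphi$ thus yields estimators $\tilde\omega_c=\gamma_c^{-1}h^{-k-s}\int(\tilde\varphi-\varphi)f_c$ satisfying
$$h^k\sum_c|\tilde\omega_c-\omega_c|\lesssim h^{-s-1}\|\tilde\varphi-\varphi_g\|_{L^2}+o(1).$$
Because of the empty cells, the left side has expectation bounded below. Hence $R_n^{\rm fun}\gtrsim h^{s+1}$.

### 6.3. Hidden twists

It remains to prove the lower bound $b_n$. If $\sigma\ge k/2$, then $k\ge3$ implies
$$b_n\le n^{-s/k-1/2}\le n^{-(s+1)/k}.$$
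So we may assume $\sigma<k/2$.

Return to the flat cube $Q$, and consider graphs of maps $w:Q\to\mathbb R^2=\mathbb C$. Let $\rho$ be a power of two within a factor two of $c_1n^{-1/(k+4\sigma)}$, where $c_1$ is a small constant. Put $\delta=\rho h$. Then $h=o(\rho)$ and $\delta^{2\sigma}\asymp b_n$.

We construct two priors, each independent across cells. Both consist of fine twists placed on random flat terraces. They differ only in the orientation of the twists.

**Terraces.** Put $h_0=h$ and $h_l=2^{-l-1}h_{l-1}$. The cells are the cubes of level $0$. Divide each cube of level $l$ into cubes of side $h_{l+1}$. Those not touching its boundary have level $l+1$, and their union is its *core*.

Define $l_*$ by $h_{l_*+1}\ge\delta>h_{l_*+2}$. Tile the cubes of level $l_*+1$ by *patches* of side $\delta$. The patches fill at least the fraction $\prod_{l\ge1}(1-2^{-l})^k>0$ of $Q$.

To a cube $\mathcal C$ of level $l\le l_*$ with center $c$, attach the function
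$$\psi_{\mathcal C}(x)\,h_{l+1}^s\Big(\xi^0_{\mathcal C}+\xi^1_{\mathcal C}\frac{x-c}{h_l}\Big).$$
The cutoff $\psi_{\mathcal C}$ is supported in $\mathcal C$, equals one on the core, and varies at scale $h_{l+1}$.

To a patch $P$ with center $c$, attach the function
$$\psi(y)\,\delta^s(\xi_P^0+\xi_P^1y),\qquad y=(x-c)/\delta.$$
Here $\psi$ is a fixed cutoff supported inside the unit cube and equal to one for $|y|\le1/4$.

The vectors $\xi=(\xi^0,\xi^1)\in\mathbb R^2\times\mathbb R^{2\times k}$ are independent, with a density as in Lemma 7.2. The terrace is the sum of all these functions. Its gradient is $O(h^\sigma)$. Its $C^s$ norm is bounded, because the second derivatives of the summands have disjoint supports. It is exactly affine on the central ball $|y|\le1/4$ of each patch.

**Twists.** Fix a smooth function $\theta_0$ supported in $|y|<1/20$ and even in each coordinate, such that $\int(\partial_1\theta_0)^2\ne\int(\partial_2\theta_0)^2$. Obtain $\theta_1$ from it by exchanging $y_1$ and $y_2$. Put
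$$a_i=\sqrt{1+\delta^{2\sigma}|\nabla\theta_i|^2}-1,\qquad i=0,1,$$
and note that $\int a_0=\int a_1$.

Let $\chi$ now denote a cutoff supported in $|y|<1/5$ and equal to one for $|y|\le1/10$. Under prior $i$, each patch independently receives
$$V(y)=\chi(y)\exp\big(\sqrt{-1}\,(\alpha+\theta_i(y-z))\big),$$
where $\alpha$ is a uniform phase and $z$ is independent of it, with density proportional to $a_{1-i}$.

Where $\chi=1$, the graph of $\delta^sV((x-c)/\delta)$ has area element $1+a_i(y-z)$. Its mean is
$$1+\frac{(a_0*a_1)(y)}{\int a_0},$$
which does not depend on $i$. Elsewhere the area element depends on neither $i$ nor $z$. The phase of $V(y)$ is uniform and independent of $z$. Consequently:

> (∗) The expected surface measure of the twist, as a measure on $\mathbb R^{k+2}$, is the same under both priors. Its total area is nonrandom.

To preserve (∗), we place the twist on the terrace by a rigid motion. Let $D$ be the slope of the terrace at the center of the patch. Put $G=(I+D^TD)^{-1/2}$ and $G'=(I+DD^T)^{-1/2}$, and use the rotation
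$$\begin{pmatrix}G&-D^TG'\\ DG&G'\end{pmatrix}.$$
This adds $\delta^sV_D(y)$ to the height of the terrace, where
$$V_D\big(Gy-\delta^\sigma D^TG'V(y)\big)=G'^{-1}V(y).$$
The function $V_D$ has bounded derivatives of each order and is supported in $|y|<1/4$. Since $|D|\lesssim h^\sigma$ and $|\partial D/\partial\xi_P|\lesssim\delta^\sigma$,
$$\|V_D-V\|_{C^1}+\|\partial_{\xi_P}V_D\|_{C^1}\lesssim h^{2\sigma}.\tag{10}$$
Let $w$ be the terrace with all its twists. It is bounded in $C^s$, and it changes the metric by $E=dw^Tdw=O(h^{2\sigma})$.

**Separation.** Condition on the terrace. Since $\mathbb E\,dV=0$, (10) shows that on the central ball of a patch
$$\mathbb E_iE=D^TD+\delta^{2\sigma}\big(\nabla\chi\otimes\nabla\chi+\mathbb E(\nabla\theta_i\otimes\nabla\theta_i)(y-z)\big)+o(\delta^{2\sigma}).$$
The two means of $\int_P\langle\Sigma,E\rangle$ therefore differ by
$$\delta^{k+2\sigma}\Big((\Sigma_{11}-\Sigma_{22})(c)\int\big((\partial_1\theta_0)^2-(\partial_2\theta_0)^2\big)+o(1)\Big).$$
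By (9), the two means of $\int_Q\langle\Sigma,E\rangle$ differ by at least a constant times $\delta^{2\sigma}$.

The cells are independent, so this integral has standard deviation $O(h^{2\sigma}n^{-1/2})=o(\delta^{2\sigma})$. The remainder in (1) is $O(h^{4\sigma})=o(\delta^{2\sigma})$. Thus an estimator of $\lambda_g$ whose risk is a sufficiently small multiple of $\delta^{2\sigma}$ would distinguish the priors with small error probability.

The same holds for an estimator of $\varphi_g$. Choose a smooth function $\psi_*\perp\varphi$ that equals $\varphi$ near $Q$. Then $f=(\Delta-\lambda)\psi_*$ vanishes near $Q$. Test the eigenvalue equation of $g$ against $\psi_*$ and use (1). This gives
$$\int\varphi_gf=-\int\langle\Sigma,E\rangle+O(\|E\|_\infty^2),$$
so $\int\tilde\varphi f$ would distinguish the priors.

Proposition 6.1 below shows that no such test exists when $c_1$ is small. This completes the proofs of Theorems 3.1 and 3.2.

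### 6.4. Indistinguishability

For finite measures write $H(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_{L^2}$. Its square is jointly convex, does not increase under maps, and is subadditive over products of probability measures.

**Proposition 6.1.** *The laws of the data under the two priors satisfy $H^2\lesssim n\rho^{k+4\sigma}\lesssim c_1^{k+4\sigma}$.*

**Proof.** Both laws are products over the cells, and they agree outside $Q$. It suffices to prove $H^2\lesssim\rho^{k+4\sigma}$ for one cell.

Let $\Pi$ be the law of a Poisson process $\mathbf x=(x_1,\dots,x_m)$ of intensity $n'$ on the flat cell. The number $m$ has bounded mean. Under prior $i$, the horizontal positions and heights of the observations have law $\Pi(d\mathbf x)\,\mu_i^{\mathbf x}$, where
$$\mu_i^{\mathbf x}=\mathbb E_i\big[\Omega;\ (w(x_1),\dots,w(x_m))\in\cdot\,\big],\qquad\Omega=e^{-n'(\text{area}-h^k)}\prod_{a=1}^m\sqrt{\det g(x_a)}.$$
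We must bound $\mathbb E_\Pi H^2(\mu_0^{\mathbf x},\mu_1^{\mathbf x})$.

Suppose first that no two points share a patch. Given the terrace, the area is fixed and the expectation factors over the patches. By (∗), $\mu_0^{\mathbf x}=\mu_1^{\mathbf x}$ for almost every such $\mathbf x$.

Otherwise, consider each ordered pair $x,x'$ that shares a patch. Let $r_1h\le r_2h$ be the distances from $x$ to the two nearest remaining points, and let $x''$ be the nearest one. Let $\vartheta$ be the sine of the angle between $x'-x$ and $x''-x$. If a point is missing, set the corresponding $r_i$ equal to $\sqrt k$. If $x''$ is missing, set $\vartheta=1$.

Fix $\sigma<\sigma'<k/2$, and put
$$\ell=\max\big(r_1^{\sigma'},\,r_2^{\sigma'}\vartheta\big)\lesssim1.$$
We claim that
$$H(\mu_0^{\mathbf x},\mu_1^{\mathbf x})\le C^m\rho^{2\sigma}\sum_{\rm pairs}\ell^{-2}.\tag{11}$$

This is trivial unless $\ell>\rho^\sigma$ for every pair, which we now assume. Then no patch contains four points, since that would give $\ell\lesssim\rho^{\sigma'}$. For the same reason, if a patch contains three points, they are $x,x',x''$, and $\vartheta\gtrsim\ell$.

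We will use the following fact. A function with Lipschitz constant $\Lambda$ can be interpolated at $x,x'$ by an affine function of slope $O(\Lambda)$, and at $x,x',x''$ by one of slope $O(\Lambda/\vartheta)$. The interpolant depends linearly on the function.

We now transform each $\mu_i^{\mathbf x}$ in three steps.

*Step 1. Remove the weight.* Replacing $\Omega$ by $1$ costs at most $\sup|\sqrt\Omega-1|\le C^mh^{2\sigma}$.

*Step 2. Replace $V_D$ by $V$.* In an occupied patch $P$, condition on everything except $\xi_P$. Let $e(\xi_P)$ be the coefficient vector of the affine interpolant of $V_D-V$ at the points of $P$. The heights obtained from $V_D$ and $\xi_P$ equal those obtained from $V$ and $\xi_P+e(\xi_P)$.

By (10) and Lemma 7.2(i), the replacement costs $O(h^{2\sigma})$, or $O(h^{2\sigma}/\ell)$ if $P$ contains three points. Once this is done in every occupied patch, the heights are sums of independent terrace and twist contributions.

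*Step 3. Delete the twists seen at more than one point.* Let $x,x'\in P$. Put $r=r_1$ or $r=r_2$, according to which term attains the maximum in $\ell$. Let $\mathcal C$ be the largest cube of the hierarchy that contains $P$ and has diameter less than $rh$.

Its level $l\ge1$ is at most $l_*$, because $r>\rho^{\sigma/\sigma'}$ while $h_{l_*}=h\rho^{1-o(1)}$. By maximality, $h_{l-1}\gtrsim rh$. Since $h_{l-1}/h$ decreases faster than exponentially in $l$,
$$h_{l+1}^s/h_l\ge2^{-Cl}h_{l-1}^\sigma\gtrsim h^\sigma r^{\sigma'}.$$

The cube $\mathcal C$ contains no points other than $x,x'$ and, in the case $r=r_2$, possibly $x''$. Extend the twist $\delta^sV$ of $P$ by zero; its Lipschitz constant is $O(\delta^\sigma)$. Interpolate it affinely at these two or three points. The cutoff $\psi_{\mathcal C}$ equals one on $P$, and the interpolant vanishes at $x''$ if that point is used and lies outside $P$.

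Hence, at all $m$ points, adding this twist has the same effect as shifting $\xi_{\mathcal C}$ by a vector $b$ with
$$|b|\lesssim\rho^\sigma/\ell.$$
The twists $V$ and $-V$ are equally likely. Condition on $V$ up to sign, and on all other variables except $\xi_{\mathcal C}$. By Lemma 7.2(ii), deleting the twist costs $O(\rho^{2\sigma}\ell^{-2})$.

After these steps, each remaining twist is seen at no more than one point. There its value is $\chi(y)$ times a uniform phase, under either prior. The two transformed measures therefore coincide. Since $h\le\rho$, this proves (11).

Finally we average (11). Given $m$, the points are independent and uniform, and a specified pair shares a patch with probability at most $\rho^k$. Choose $0<\eta<2$ with $\sigma'(2+\eta)<k$. Then
$$\ell^{-4}\le r_1^{-\sigma'(2+\eta)}\,\vartheta^{-(2-\eta)}\,r_2^{-\sigma'(2-\eta)}.$$
Bound the right side by a sum over all choices of the two remaining points. Each summand has bounded expectation given $x,x'$: both radial exponents are less than $k$, and the angular exponent is less than $k-1$. Hence $\mathbb E[\ell^{-4}\mid x,x',m]\lesssim m^2$, and
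$$\mathbb E_\Pi H^2\lesssim\rho^{k+4\sigma}\,\mathbb E\,C^m\lesssim\rho^{k+4\sigma}.\qquad\square$$

## 7. Auxiliary results

### 7.1. Correlations are twice as smooth

**Lemma 7.1.** *Let $f_0,\dots,f_r\in C_*^\sigma(\mathbb R^k)$, with $f_0$ supported in a ball of bounded radius. For linear maps $T_i:\mathbb R^d\to\mathbb R^k$ of bounded norm, put*
$$\Gamma(z)=\int f_0(y)\prod_{i=1}^rf_i(y+T_iz)\,dy.$$
*Let $\kappa$ be bounded and compactly supported, with vanishing moments of orders $1,\dots,J$, where $J>2\sigma$. Then, for $\rho\le1$,*
$$\Big|\int\kappa(z)\big(\Gamma(\rho z)-\Gamma(0)\big)\,dz\Big|\lesssim\rho^{2\sigma}\prod_{i=0}^r\|f_i\|_{C_*^\sigma}.$$

**Proof.** Normalize the norms to one and take Littlewood–Paley decompositions. The piece of $f_i$ at frequency $2^l$ is $O(2^{-l\sigma})$ in $L^\infty$. For $f_0$ the same bound holds in $L^1$.

Expand $\Gamma$. By the Fourier supports, a term vanishes unless its two highest frequencies are comparable. Let $\Gamma_l$ be the sum of the terms whose highest frequency is $2^l$. Then
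$$|\Gamma_l|\lesssim2^{-2l\sigma},\qquad|\partial^J\Gamma_l|\lesssim2^{l(J-2\sigma)}.$$
By Taylor's formula, the integral is
$$\lesssim\sum_{l\ge0}2^{-2l\sigma}\min\big(1,(2^l\rho)^J\big)\lesssim\rho^{2\sigma}.\qquad\square$$

### 7.2. Perturbations of a smooth density

**Lemma 7.2.** *Let $\xi\in\mathbb R^d$ have density $f^4$, where $f\ge0$ is smooth and supported in the unit ball. Then*

(i) *the laws of $\xi+e(\xi)$ and $\xi$ satisfy $H\lesssim\|e\|_{C^1(B(0,2))}$;*

(ii) *the laws of $\xi\pm b$, with an independent fair sign, and of $\xi$ satisfy $H\lesssim|b|^2$.*

**Proof.** We may assume that $e$ and $b$ are small. For (i), a change of variables gives
$$H=\big\|f^2-(f^2\circ(\mathrm{id}+e))\sqrt{\det(I+De)}\big\|_{L^2(B(0,2))}\lesssim\|e\|_{C^1}.$$
For (ii), put $f_\pm=f(\cdot\pm b)$. Then $\frac12(f_+^2+f_-^2)=f^2+O(|b|^2)$, and
$$0\le\sqrt{\tfrac12(f_+^4+f_-^4)}-\tfrac12(f_+^2+f_-^2)\le\tfrac12(f_+-f_-)^2\lesssim|b|^2.\qquad\square$$

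### 7.3. Anticoncentration

**Lemma 7.3** (after Erdős [13]). *Let $\omega\in\{0,1\}^m$ have independent Bernoulli$(p)$ coordinates, with $1/3\le p\le2/3$. Suppose that $\Phi$ decreases by at least $a>0$ whenever a coordinate changes from $0$ to $1$. Then, for every interval $I$,*
$$\mathbb P[\Phi(\omega)\in I]\lesssim(1+|I|/a)\,m^{-1/2}.$$

**Proof.** The preimage of a half-open interval of length $a$ is an antichain $\mathcal A$. The LYM inequality states that $\sum_{\omega\in\mathcal A}\binom m{|\omega|}^{-1}\le1$. Hence
$$\mathbb P(\mathcal A)\le\max_i\binom mi p^i(1-p)^{m-i}\lesssim m^{-1/2}.$$
Cover $I$ by such intervals. □

## References

[1] E. Aamari, C. Berenfeld, C. Levrard, Optimal reach estimation and metric learning, Ann. Statist. 51 (2023).

[2] E. Aamari, C. Levrard, Nonasymptotic rates for manifold, tangent space and curvature estimation, Ann. Statist. 47 (2019).

[3] N.S. Bakhvalov, On the approximate calculation of multiple integrals, Vestnik Moskov. Univ. 4 (1959).

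[4] M. Belkin, P. Niyogi, Convergence of Laplacian eigenmaps, in: NIPS 2006.

[5] M. Belkin, P. Niyogi, Towards a theoretical foundation for Laplacian-based manifold methods, J. Comput. System Sci. 74 (2008) 1289–1308.

[6] M. Belkin, J. Sun, Y. Wang, Constructing Laplace operator from point clouds in $\mathbb R^d$, in: SODA 2009.

[7] P. Bickel, Y. Ritov, Estimating integrated squared density derivatives, Sankhyā A 50 (1988).

[8] L. Birgé, P. Massart, Estimation of integral functionals of a density, Ann. Statist. 23 (1995).

[9] J. Calder, N. García Trillos, Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs, Appl. Comput. Harmon. Anal. 60 (2022).

[10] Y. Chaubet, V. Divol, Minimax spectral estimation of weighted Laplace operators, arXiv:2511.22694.

[11] X. Cheng, N. Wu, Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation, Appl. Comput. Harmon. Anal. 61 (2022).

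[12] V. Divol, Measure estimation on manifolds: an optimal transport approach, Probab. Theory Related Fields 183 (2022).

[13] P. Erdős, On a lemma of Littlewood and Offord, Bull. Amer. Math. Soc. 51 (1945).

[14] N. García Trillos, M. Gerlach, M. Hein, D. Slepčev, Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator, Found. Comput. Math. 20 (2020).

[15] N. García Trillos, C. Li, R. Venkatraman, Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds, arXiv:2506.00171.

[16] D. Gilbarg, N. Trudinger, Elliptic Partial Differential Equations of Second Order, Springer, 2001.

[17] T. Kato, Perturbation Theory for Linear Operators, Springer, 1976.

[18] A.K.H. Kim, H.H. Zhou, Tight minimax rates for manifold estimation under Hausdorff loss, Electron. J. Stat. 9 (2015).

[19] N. Kuiper, On $C^1$-isometric imbeddings I, II, Indag. Math. 17 (1955).

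[20] J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60 (1954).

[21] J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, IMS Collections 2 (2008).

[22] Y. Shen, C. Gao, D. Witten, F. Han, Optimal estimation of variance in nonparametric regression with random design, Ann. Statist. 48 (2020).

[23] H. Triebel, Theory of Function Spaces, Birkhäuser, 1983.

[24] K. Uhlenbeck, Generic properties of eigenfunctions, Amer. J. Math. 98 (1976).

[25] H. Wendland, Scattered Data Approximation, Cambridge University Press, 2005.
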